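\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Tr}[2]{\mathcal T_{#1\hookleftarrow #2}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\title{High-accuracy optimization with inexact analytic primitives\\
on products of low-dimensional manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian solvers commonly use a first-order retraction and a transporter in place of the exponential map and parallel transport. For nonsmooth geodesically convex problems, the published bounds in this model are polynomial in $1/\eps$ unless the objective is sharp. We study $n$-dimensional products of Hadamard manifolds whose factors have dimension at most a fixed $m$, with uniformly real-analytic metrics and factorwise primitives. If the objective is Lipschitz and its initial sublevel set has bounded radius in each factor, a deterministic method finds an $\eps$-minimizer with $O(n\log^{m+2}(n/\eps))$ subgradient calls and polynomial arithmetic. It needs no growth condition and no exact primitive. From a start that is close to a minimizer in each factor, the exponent drops to $m+1$.

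The exponent must grow with $m$. For $m\ge2$, and $n$ between a power of $\log(1/\eps)$ and a small power of $1/\eps$, we prove a lower bound of $\Omega(n(\log(1/\eps)/\log n)^m)$ calls. It applies to deterministic methods that use the primitives as black boxes, take steps of total length at most $\eps^{-1/100}$, and receive oracle answers to precision $\mathrm{poly}(\eps)$. The hard manifold is flat, so with exact primitives $O(n\log(n/\eps))$ calls would suffice.
\end{abstract}

\section{Introduction}
This paper is about the problem
\[
\min_{x\in\cM}f(x),\qquad \cM=\cM_1\times\dots\times\cM_N .
\]
Each $\cM_i$ is a Hadamard manifold of dimension at most $m$, and $f$ is a nonsmooth geodesically convex ($g$-convex) function that may couple the factors arbitrarily. We think of $m$ as fixed and of $n=\dim\cM$ as large. Manifold-valued signals and images have this form \cite{WDS}. A diffusion tensor image has one $3\times3$ positive definite matrix per voxel \cite{PFA}, so $m=6$. Radar data are modeled on products of hyperbolic planes \cite{ABY}, so $m=2$.

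Implementations often move on $\cM$ with a first-order retraction and compare tangent vectors with a transporter \cite{Boumal}. Zhang and Sra \cite{ZS} asked how such approximations affect convergence rates. D\'iaz, Grimmer and McPherson \cite{DGM} analyzed a proximal bundle method in this model. It takes $O(\eps^{-5})$ iterations in general, and it converges linearly on sharp functions under an idealized parameter schedule. In Euclidean space, by contrast, cutting-plane methods minimize every Lipschitz convex function over a ball with $O(n\log(n/\eps))$ subgradients \cite{Vaidya}.

The obstacle is that a cut transported from distance $h$ is wrong by about $h^2$. Lowering the cut by this amount makes it valid but forces short steps. We ask whether a polynomial loss in $1/\eps$ is really needed.
\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering\itshape
What does high accuracy cost when the manifold is available only through a first-order retraction and a transporter?}}
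\end{center}
For products with analytic primitives, we show that the cost is a power of $\log(1/\eps)$, and that the power is $m$ up to a small additive constant. Our method does not bound the errors of the primitives. It treats their Taylor coefficients as extra unknowns, and the subgradients of $f$ then give linear cuts on the minimizer and on these unknowns together.

\subsection{Contributions}
A point $x$ is an $\eps$-minimizer if $f(x)-\min f\le\eps$. In this summary we suppress the dependence on $m$, on the Lipschitz constant, and on the radii involved.
\begin{enumerate}[leftmargin=.5cm]
\item[] (\textbf{Polylogarithmic rates without growth}) Suppose that the metrics and the factorwise primitives are uniformly analytic, and that the initial sublevel set has bounded radius in each factor. We find an $\eps$-minimizer in $O(n\log^{m+2}(n/\eps))$ iterations and polynomial time. Each iteration uses one retraction, one subgradient and one transport. If every component of the starting point is within a fixed small distance of the corresponding component of a minimizer, $O(n\log^{m+1}(n/\eps))$ iterations suffice (Theorem~\ref{thm:upper}).

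\item[] (\textbf{A nearly matching lower bound}) Let $m\ge2$, and let $n$ lie between a power of $\log(1/\eps)$ and a small power of $1/\eps$. Even from such a start, deterministic black-box methods need $\Omega(n(\log(1/\eps)/\log n)^m)$ calls to an oracle of precision $\mathrm{poly}(\eps)$ (Theorem~\ref{thm:lower}). Calls to the primitives are free, provided the total step length is at most $\eps^{-1/100}$. The manifold is flat and the error constants of the primitives are at most $\eps^{1/3}$. Thus even very accurate primitives can rule out the Euclidean linear rate.

\item[] (\textbf{Monotone vector fields}) On the same manifolds, the method finds a nearby zero of a strongly monotone field in polynomial time, using only inexact primitives. If the logarithm toward one reference point is available, it also handles continuous monotone fields with a distant zero (Theorem~\ref{thm:monotone}).
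\end{enumerate}

These results have limits. The upper bounds are polynomial only for bounded $m$, so they do not settle the question for a single large factor. The upper and lower bounds differ by a factor $\log(1/\eps)\log^m n$ for nearby starts, and by one more logarithm in general. Unlike the method of \cite{DGM}, ours does not have bounded memory.

\subsection{Related Work}
\paragraph{Bundle methods on manifolds}
Asymptotic convergence was shown in \cite{BHJ,HNP}. The closest work is \cite{DGM}, from which we take the oracle model and the practice of transporting all subgradients to a center. That paper allows arbitrary Hadamard manifolds of bounded curvature and assumes only error bounds on the primitives. We assume more structure and obtain an exponentially better dependence on $\eps$.

\paragraph{Hadamard optimization at high accuracy}
The dimension-free complexity in hyperbolic space is proportional to $\eps^{-2}$ \cite{ZS,Cri,Wu}. Rusciano \cite{Rus} obtained a query bound of order $n^2\log(1/\eps)$ using centerpoints, which are not known to be efficiently computable. Criscitiello, Mart\'inez-Rubio and Boumal \cite{CMB} asked for an efficient method and gave one for constant curvature. A recent preprint \cite{LS} gives a polynomial ellipsoid method on locally symmetric manifolds. Interior-point methods \cite{HNW} require problem-specific barriers. These approaches work with the exact geometry. Ours needs no symmetry and minimizes $f$ without computing a geodesic.

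\paragraph{Cutting planes in spaces of maps}
Optimizing over a linear family of maps and querying at fixed points is an idea from equilibrium computation. It appears in the ``ellipsoid against hope'' of Papadimitriou and Roughgarden \cite{PR} and in \cite{GGM}, and it is developed for polynomial maps in \cite{Phi}. We borrow this device and apply it to the unknown logarithmic map, as seen through the inexact primitives. The weights it produces form an accuracy certificate in the sense of \cite{NOR}. Our lower bound contains a classical resisting oracle \cite{NY}; the part that charges for inexactness is, to our knowledge, new.

\medskip\noindent\textbf{Outline.} Section 2 fixes notation. Section 3 develops the method and states the three theorems, and Section 4 proves them. Section 5 works out two examples. One technical lemma is proved in the appendix.

\section{Preliminaries}
\subsection{Riemannian Geometry}
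We refer to \cite{Boumal} for background. On a Hadamard manifold, $\exp_x$ is a diffeomorphism, its inverse $\log_x$ is $1$-Lipschitz, and $\frac12d(\cdot,x)^2$ is $1$-strongly $g$-convex. A subgradient $g\in\partial f(z)$ satisfies $f(y)\ge f(z)+\ip{g,\log_zy}$ for all $y$. A vector field $V$ is \emph{$\mu$-strongly monotone} if
\[
\ip{V(x),\log_xy}+\ip{V(y),\log_yx}\le-\mu\,d(x,y)^2\qquad\text{for all }x,y,
\]
and \emph{monotone} if this holds with $\mu=0$.

A \emph{first-order retraction} is a smooth map $(x,v)\mapsto R_x(v)$, defined for small $v\in T_x\cM$, with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$. A \emph{transporter} is a smooth family of linear maps $\Tr xz\colon T_z\cM\to T_x\cM$ with $\Tr xx=\mathrm{id}$.

We give $\cM$ the product metric and assume throughout that $R$ and $\mathcal T$ act factor by factor. We write $m_i=\dim\cM_i$ and $d_\infty(x,y)=\max_id(x_i,y_i)$. Tangent vectors are expressed in an orthonormal basis of each factor, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to these coordinates. The notation $O_m$ hides constants that depend only on $m$. Running times count real arithmetic operations.

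\subsection{Euclidean Cutting-Plane Methods}
We use Vaidya's volumetric method in the following form.
\begin{lemma}[\cite{Vaidya}]\label{lem:vaidya}
Let $P\ge1$ and $\tau\in(0,\frac12)$. There is a deterministic procedure that proposes points $\theta_1,\theta_2,\ldots\in[-1,1]^P$ and receives an arbitrary nonzero vector $a_t$ after proposing $\theta_t$. It stops after $O(P\log(P/\tau))$ rounds and $\mathrm{poly}(P,\log(1/\tau))$ operations. At that time the set
\[
\{\theta\in[-1,1]^P:\ \ip{a_t,\theta-\theta_t}\le0\text{ for all }t\}
\]
contains no cube of side $2\tau$.
\end{lemma}

\section{A Lifted Bundle Method}
Section~\ref{sec:ass} states what we require of the primitives. Section~\ref{sec:models} introduces the models, Section~\ref{sec:algo} the algorithm, and Section~\ref{sec:guar} the guarantees.

\subsection{Assumptions on manifold primitives}\label{sec:ass}
Fix a center $x$. For $v,u\in T_x\cM$, put $z=R_x(v)$ and $y=\exp_x(u)$, and define
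\[
W_x(v,u):=(\Tr xz^{*})^{-1}\log_zy\ \in T_x\cM .
\]
This is the direction from $z$ to $y$ as it appears from the center. By construction,
\begin{equation}\label{eq:identity}
\ip{g,\log_zy}_z=\ip{\Tr xz\,g,\ W_x(v,u)}_x\qquad\text{for all }g\in T_z\cM .
\end{equation}
In Euclidean space with exact primitives, $W_x(v,u)=u-v$. In general, the difference $W_x(v,u)-(u-v)$ collects the effects of curvature, of the retraction and of the transporter. The $i$th block of $W_x$ depends only on $(v_i,u_i)$, and we denote it by $W_{x,i}$. The algorithm never evaluates $W_x$.

\begin{assumption}[\textbf{Analytic primitives on $\cK\subseteq\cM$}]\label{ass}
There is $\varrho>0$ such that the following hold for every $x\in\cK$ and every factor $i$.
\begin{enumerate}
\item For $\|v_i\|\le\varrho$, the point $z_i=R_{x_i}(v_i)$ is defined and the singular values of $\Tr{x_i}{z_i}$ lie in $[\frac12,2]$.
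\item The map $W_{x,i}$ extends holomorphically to a neighborhood of
\[
\{(v_i,u_i)\in\CC^{m_i}\times\CC^{m_i}:\ \|v_i\|\le\varrho,\ \|u_i\|\le\varrho\},
\]
and $\|W_{x,i}(v_i,u_i)-(u_i-v_i)\|\le\varrho$ on this set.
\end{enumerate}
\end{assumption}

The definitions of a retraction and a transporter give $W_x(0,u)=u$ and $W_x(v,0)=-v+o(\|v\|)$. Hence $W_x-(u-v)$ vanishes to second order at the origin.

Assumption~\ref{ass} holds on every compact set if the metrics, retractions and transporters are real analytic. Indeed, in a local analytic orthonormal frame, $W_{x,i}$ is jointly analytic in $(x_i,v_i,u_i)$. By compactness it has bounded holomorphic extensions to a common neighborhood of the origin. Second-order vanishing then gives the required bound for all small $\varrho$, and the first item follows by continuity.

The assumption concerns one factor at a time, so $\varrho$ does not deteriorate when factors are repeated. If a factor is homogeneous and its primitives commute with a transitive group of isometries, one $\varrho$ works at all of its points. From now on we fix
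\[
r:=\frac{\varrho}{32m^3}.
\]

\subsection{Local models and curvature}\label{sec:models}
If $y$ minimizes $f$ and $g\in\partial f(z)$, the quantity in \eqref{eq:identity} is nonpositive. This condition is nonlinear in $u$, but it is linear in the vector field $W_x(\cdot,u)$. We therefore search for the field.

For a degree $k$, define the models
\begin{equation}\label{eq:model}
W^\theta_i(v):=-v_i+r\,\theta_{i,0}+\frac r2\sum_{1\le|\alpha|\le k}\theta_{i,\alpha}\Big(\frac{v_i}{4mr}\Big)^{\alpha},\qquad i=1,\dots,N .
\end{equation}
Here $\alpha$ runs over multi-indices in $m_i$ variables and $\theta_{i,\alpha}\in[-1,1]^{m_i}$. The parameter $\theta$ ranges over a cube $[-1,1]^P$ with $P\le n\binom{m+k}{m}$. Let $\mathcal C:=\{v\in T_x\cM:\|v\|_\infty\le2r\}$.

\begin{lemma}[Polynomial models]\label{lem:models}
Suppose Assumption~\ref{ass} holds at $x$. Let $d_\infty(x,y)\le r$ and $W=W_x(\cdot,\log_xy)$.
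\begin{enumerate}[label=(\alph*)]
\item There is $\theta^y\in[-1,1]^P$ with $\|W^{\theta^y}(v)-W(v)\|_\infty\le2^{-k}r$ for all $v\in\mathcal C$.
\item For $\theta\in[-1,1]^P$, the map $v\mapsto v+W^\theta(v)$ is $\frac12$-Lipschitz and bounded by $\frac32r$ on $\mathcal C$, in the norm $\|\cdot\|_\infty$. The same is true of $v\mapsto v+W(v)$.
\item For $v\in\mathcal C$, we have $\|W^\theta(v)-W^{\theta'}(v)\|_\infty\le\frac32r\|\theta-\theta'\|_\infty$.
\end{enumerate}
\end{lemma}

By (b), every model has a unique zero in $\mathcal C$, and fixed-point iteration finds it. This zero is the model's guess for the minimizer. At that point the model predicts the value zero in \eqref{eq:identity}, whatever subgradient is returned. The resulting cut therefore passes through the current $\theta$.

\subsection{Algorithmic Statement}\label{sec:algo}
Algorithm~\ref{alg:inner} gathers a bundle of cuts at a fixed center. Algorithm~\ref{alg:outer} then moves the center to the best point found. An \emph{iteration} is one pass through the loop of Algorithm~\ref{alg:inner}.

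\begin{algorithm}[ht]
\caption{Null steps at a center}\label{alg:inner}
\begin{algorithmic}
\State \textbf{Input:} center $x$, radius $r$, tolerance $\delta\in(0,1)$.
\State Set $k=\lceil\log_2(12\sqrt n/\delta)\rceil$ and start the procedure of Lemma~\ref{lem:vaidya} with $\tau=2^{-k}$.
\For{$t=1,2,\dots$ until the procedure stops}
\State Receive $\theta_t$. Starting from $v=0$, apply $v\leftarrow v+W^{\theta_t}(v)$ a total of $k$ times to get $v_t$.
\State Set $z_t=R_x(v_t)$ and query the oracle for $g_t\in T_{z_t}\cM$. Stop if $g_t=0$.
\State Pass to the procedure the gradient of the affine function $\psi_t(\theta)=\ip{\Tr x{z_t}g_t,W^\theta(v_t)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Lifted bundle method}\label{alg:outer}
\begin{algorithmic}
\State \textbf{Input:} $x_0$, $r$, $\delta$.
\For{$j=0,1,2,\dots$}
\State Run Algorithm~\ref{alg:inner} at $x_j$ with $g_t\in\partial f(z_t)$.
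\State Let $x_{j+1}$ minimize $f$ over $\{x_j,z_1,z_2,\dots\}$. \Comment{Descent step}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}\label{sec:guar}
\textbf{Convergence without growth.} Let $\mathcal X_*=\operatorname{argmin}f$.

\begin{theorem}\label{thm:upper}
Let $f$ be $g$-convex. Suppose that $\cK=\{f\le f(x_0)\}$ is bounded and that Assumption~\ref{ass} holds on $\cK$. Let $G$ bound the subgradients of $f$ within distance $7r\sqrt n$ of $\cK$, and let $D\ge\sup_{x\in\cK}d_\infty(x,\mathcal X_*)$. For $0<\eps\le Gr$, put
\[
\kappa=1+\frac Dr,\qquad\delta=\frac{\eps}{2\kappa Gr},\qquad L=\log\frac n\delta .
\]
Then Algorithm~\ref{alg:outer} finds an $\eps$-minimizer within $\lceil\kappa L\rceil$ descent steps. In total it takes
\[
O_m\big(\kappa\,n\,L^{m+2}\big)\quad\text{iterations}
\]
and, for fixed $m$, $\kappa\cdot\mathrm{poly}(n,L)$ arithmetic operations. If $d_\infty(x_0,\mathcal X_*)\le r$, one may set $\kappa=1$ and stop after one descent step, which takes $O_m(nL^{m+1})$ iterations.
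\end{theorem}

The proof also shows that the method tolerates oracle errors of order $\eps/\kappa$ in function values and of order $\eps/(\kappa r\sqrt n)$ in subgradients.

\medskip\noindent\textbf{Monotone vector fields.} Algorithm~\ref{alg:inner} does not use function values, so it can be run with $g_t=V(z_t)$.

\begin{theorem}\label{thm:monotone}
Let $V$ be a continuous monotone vector field with a zero $x_*$, and let $\sigma\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $V$ is $\mu$-strongly monotone with $\mu>0$, that $d_\infty(x_0,x_*)\le r$, and that Assumption~\ref{ass} holds at $x_0$. Let $\|V\|\le G$ within distance $7r\sqrt n$ of $x_*$. Then a point within distance $\sigma r$ of $x_*$ can be computed in $O_m(nL^{m+1})$ iterations, where $L=\log(nG/(\mu r\sigma))$.
\item Suppose that $D\ge\max\{r,d(x_0,x_*)\}$, that Assumption~\ref{ass} holds within distance $D+r$ of $x_0$, and that $\|V\|\le G$ within distance $D+7r\sqrt n$ of $x_0$. Suppose also that $z\mapsto\log_zx_0$ can be evaluated. Then a point within distance $\sigma r$ of $\{\|V\|\le\sigma G\}$ can be computed in $O_m((D/r)\,nL^{m+2})$ iterations, where $L=\log(2nD/(r\sigma))$.
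\end{enumerate}
For fixed $m$, the arithmetic cost in each case is polynomial in the stated iteration bound.
\end{theorem}

\medskip\noindent\textbf{The price of inexactness.} An algorithm that has formulas for the metric can integrate the geodesic equation. A lower bound must therefore restrict access to the geometry.

\begin{definition}
A \emph{black-box algorithm} refers to points only by names, starting with a name for $x_0$. At each named point it sees tangent vectors through their coordinates in an orthonormal basis chosen by the instance. It may retract from a named point, which creates a new name. It may transport vectors between named points, and it may call the first-order oracle at a named point. Its output is a named point. Its \emph{step length} is the sum of the norms of all the vectors that it retracts.
\end{definition}

Such an algorithm can compute inner products exactly and can perform any other computation on its data. The class contains the subgradient method with retractions, the method of \cite{DGM}, and Algorithm~\ref{alg:outer}.

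\begin{theorem}\label{thm:lower}
Fix $m\ge2$, $b\ge1$ and $\varrho>0$. There are $c,\eps_0>0$ with the following property. Let $\eps\le\eps_0$ and $\log^{8m}(1/\eps)\le N\le\eps^{-c}$. Consider a deterministic black-box algorithm whose step length is always at most $\eps^{-1/100}$ and which makes at most
\[
c\,N\left(\frac{\log(1/\eps)}{\log N}\right)^{m}\quad\text{oracle calls.}
\]
Then it fails to output an $\eps$-minimizer on some instance of the following kind.
\begin{enumerate}
\item The manifold is the flat product of $N$ copies of $\RR^m$ and $\lceil\sqrt N\rceil$ copies of $\RR$.
\item The primitives are real analytic and satisfy Assumption~\ref{ass} everywhere with the given $\varrho$. The transporter is isometric, and
\[
\|R_x(v)-(x+v)\|\le\eps^{1/3}\|v\|^2,\qquad\|\Tr xz-\mathrm{id}\|\le\eps^{1/3}\|x-z\| .
\]
\item The objective is convex and $2$-Lipschitz. Its initial sublevel set lies within $d_\infty$-distance $3\sqrt m$ of $x_0$.
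\item The oracle returns the value and a subgradient, each with error at most $\eps^b$.
\end{enumerate}
\end{theorem}

Take $\varrho=96m^{7/2}$, so that $r=3\sqrt m$, and take $b\ge2$. The last statement of Theorem~\ref{thm:upper} then applies to these instances. Up to constants, their complexity lies between
\[
n\big(\log(1/\eps)/\log n\big)^m\qquad\text{and}\qquad n\log^{m+1}(1/\eps).
\]
With exact primitives, the same objectives can be minimized with $O(n\log(1/\eps))$ calls.

\section{Proofs}
\subsection{Key Lemmas and Proof Strategy}
Both upper bounds follow from the next lemma, which assumes nothing about where the vectors $g_t$ come from.

\begin{lemma}[Certificate]\label{lem:cert}
Suppose Assumption~\ref{ass} holds at $x$. Algorithm~\ref{alg:inner} stops after $O_m(n\log^{m+1}(2n/\delta))$ iterations, and $d(z_t,y)\le7r\sqrt n$ whenever $d_\infty(x,y)\le r$. If $\|g_t\|\le G$ for all $t$, there are weights $\lambda_t\ge0$ summing to one such that
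\begin{equation}\label{eq:cert}
\sum_t\lambda_t\ip{g_t,\log_{z_t}y}\ge-\delta Gr\qquad\text{for all }y\text{ with }d_\infty(x,y)\le r .
\end{equation}
For fixed $m$, the run and the computation of the weights take $\mathrm{poly}(n,\log(1/\delta))$ operations.
\end{lemma}

For the lower bound, we couple a classical hard function of a vector $w$ to steep constraints $y_i=C_iw$. To make progress on $w$, an algorithm must satisfy these constraints accurately at many independent values of $w$. It must then know the errors of the primitives at many points in general position, in at least half of the factors. This is more information than a short transcript contains.

\subsubsection{Proof of Lemma~\ref{lem:models}}
Let $E=W_{x,i}-(u_i-v_i)$. It vanishes to second order at the origin and is bounded by $\varrho$. The Schwarz lemma, applied on complex lines through the origin, gives
\[
\|E(v_i,u_i)\|\le\max\{\|v_i\|,\|u_i\|\}^2/\varrho .
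\]
Fix $u_i=\log_{x_i}y_i$, so that $\|u_i\|\le r$. On the complex polydisc $\|v_i\|_\infty\le4mr$ we have $\|v_i\|\le4m^{3/2}r\le\varrho$. Hence $\|E\|\le16m^3r^2/\varrho=r/2$ there.

By Cauchy's estimates, every entry of the coefficient of $v_i^\alpha$ in $E(\cdot,u_i)$ has modulus at most $\frac r2(4mr)^{-|\alpha|}$. These coefficients are real, and the constant term is zero. Thus $W$ has the form \eqref{eq:model} with $k=\infty$, with $\theta_{i,0}=u_i/r$, and with all entries in $[-1,1]$. Let $\theta^y$ be its truncation.

There are at most $m^j$ multi-indices of degree $j$. On $\mathcal C$, each monomial of degree $j$ in \eqref{eq:model} is bounded by $(2m)^{-j}$ and is $j(2m)^{-j}/(2r)$-Lipschitz. The terms of degree $j$ therefore contribute at most $\frac r22^{-j}$ to the sup norm and at most $\frac14j2^{-j}$ to the Lipschitz constant. Summing over $j>k$ gives (a). Summing over $j\ge1$ and adding the constant term gives (b) and (c). \qed

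\subsubsection{Proof of Lemma~\ref{lem:cert}}
Since $P=O_m(nk^m)$ and $\log(P/\tau)=O_m(k)$, the iteration count follows from Lemma~\ref{lem:vaidya}. By Lemma~\ref{lem:models}(b), we have $v_t\in\mathcal C$ and $\|W^{\theta_t}(v_t)\|_\infty\le\tau r$.

Let $d_\infty(x,y)\le r$ and $W=W_x(\cdot,\log_xy)$. The bounds on the singular values of the transporter give
\begin{equation}\label{eq:distW}
\tfrac12\|W(v)\|\le d(R_x(v),y)\le2\|W(v)\|\qquad(v\in\mathcal C).
\end{equation}
As $\|W\|_\infty\le\frac72r$ on $\mathcal C$, it follows that $d(z_t,y)\le7r\sqrt n$.

If some $g_t=0$, put all the weight on that index. Otherwise each $\nabla\psi_t$ is nonzero, because its components along the parameters $\theta_{i,0}$ form the vector $r\,\Tr x{z_t}g_t$. Note that $\|\Tr x{z_t}g_t\|_1\le2\sqrt nG$, and put $e=2\sqrt nG\tau r$.

Take any $\theta^*\in[-1,1]^P$. The cube $(1-\tau)\theta^*+\tau[-1,1]^P$ lies in $[-1,1]^P$ and has side $2\tau$. By Lemma~\ref{lem:vaidya}, it contains a point $\theta$ such that
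\[
\psi_t(\theta)>\psi_t(\theta_t)\ge-e\qquad\text{for some }t .
\]
Since $\|\theta-\theta^*\|_\infty\le2\tau$, Lemma~\ref{lem:models}(c) gives $\psi_t(\theta^*)\ge-4e$. Hence $\min_\theta\max_t\psi_t(\theta)\ge-4e$.

By the minimax theorem, the concave function
\[
\lambda\mapsto\min_{\theta\in[-1,1]^P}\sum_t\lambda_t\psi_t(\theta)=\sum_t\lambda_t\psi_t(0)-\Big\|\sum_t\lambda_t\nabla\psi_t\Big\|_1
\]
has maximum at least $-4e$ on the simplex. The Euclidean ellipsoid method finds $\lambda$ with value at least $-5e$ in polynomial time. Finally, \eqref{eq:identity} and Lemma~\ref{lem:models}(a) give $\ip{g_t,\log_{z_t}y}\ge\psi_t(\theta^y)-e$. The left side of \eqref{eq:cert} is therefore at least $-6e\ge-\delta Gr$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
All centers lie in $\cK$, so every query lies within distance $7r\sqrt n$ of $\cK$ and $\|g_t\|\le G$. The subgradient inequality and \eqref{eq:cert} give
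\begin{equation}\label{eq:phase}
f(x_{j+1})\le\sum_t\lambda_tf(z_t)\le f(y)+\frac{\eps}{2\kappa}\qquad\text{whenever }d_\infty(x_j,y)\le r .
\end{equation}
If $d_\infty(x_0,\mathcal X_*)\le r$, taking $y\in\mathcal X_*$ proves the last statement.

In general, choose $x_*\in\mathcal X_*$ with $d_\infty(x_j,x_*)\le D$ and let $y=\exp_{x_j}(\kappa^{-1}\log_{x_j}x_*)$. Then $d_\infty(x_j,y)\le D/\kappa\le r$. By convexity, the gaps $\Delta_j=f(x_j)-\min f$ satisfy
\[
\Delta_{j+1}\le(1-1/\kappa)\Delta_j+\eps/(2\kappa),\qquad\text{so}\qquad\Delta_j\le\exp(-j/\kappa)\Delta_0+\eps/2 .
\]
Since $\Delta_0\le G\sqrt nD$, we get $\Delta_j\le\eps$ for $j\ge\kappa L$. Lemma~\ref{lem:cert} bounds the cost at each center.

Now suppose that values have error at most $e=\eps/(36\kappa)$ and subgradients have error at most $e/(r\sqrt n)$. The reported subgradients have norm at most $2G$. Running the method with $\delta/4$ makes the certificate error at most $\eps/(4\kappa)$. The oracle errors add at most $7e+2e=\eps/(4\kappa)$, so the outer inequality in \eqref{eq:phase} persists. If Algorithm~\ref{alg:outer} moves the center only when the reported decrease exceeds $2e$, the centers stay in $\cK$, at a further cost of at most $2e$. Halving $e$ absorbs this cost. \qed

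\subsection{Proof of Theorem~\ref{thm:monotone}}
(a) Run Algorithm~\ref{alg:inner} at $x_0$. Strong monotonicity gives $\mu\,d(z_t,x_*)^2\le-\ip{g_t,\log_{z_t}x_*}$. By \eqref{eq:cert} and Jensen's inequality,
\[
\sum_t\lambda_td(z_t,x_*)\le\beta:=\sqrt{\delta Gr/\mu}.
\]
Let $W=W_{x_0}(\cdot,\log_{x_0}x_*)$. By Lemma~\ref{lem:models}(b), $W$ has a zero $v_*\in\mathcal C$, and
\[
\tfrac12\|v-v_*\|_\infty\le\|W(v)\|_\infty\le\tfrac32\|v-v_*\|_\infty\qquad(v\in\mathcal C).
\]
With \eqref{eq:distW}, this gives $\|v_t-v_*\|_\infty\le4d(z_t,x_*)$. Hence $\bar v=\sum_t\lambda_tv_t$ satisfies $\|\bar v-v_*\|_\infty\le4\beta$, and $d(R_{x_0}(\bar v),x_*)\le12\sqrt n\beta$. Choose $\delta=\mu r\sigma^2/(144nG)$. Strong monotonicity forces $G\ge7\mu r$, so $\delta<1$ and $\log(2n/\delta)=O(L)$.

(b) The field $V_\rho(z)=V(z)-\rho\log_zx_0$ is $\rho$-strongly monotone. It points outward on large spheres about $x_0$, so by Brouwer's theorem it has a zero $x(\rho)$. Moreover,
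\begin{equation}\label{eq:errorbound}
d(z,x(\rho))\le\|V_\rho(z)\|/\rho\qquad\text{for all }z .
\end{equation}
At $x=x(\rho)$, monotonicity of $V$ gives $\ip{\log_xx_0,\log_xx_*}\le0$. Therefore
\[
d(x,x_0)\le\|\log_xx_0-\log_xx_*\|\le D\qquad\text{and}\qquad\|V(x)\|\le\rho D .
\]
Set $\rho_0=G/r$ and $\rho_{j+1}=\rho_j/(1+r/(2D))$. By \eqref{eq:errorbound}, $d(x_0,x(\rho_0))\le r$ and
\[
d(x(\rho_j),x(\rho_{j+1}))\le(\rho_j-\rho_{j+1})D/\rho_{j+1}=r/2 .
\]
We can thus use part (a) to compute each $x(\rho_j)$ to within $\sigma r/2$, starting from the previous output. After $O((D/r)L)$ stages we have $\rho_j\le\sigma G/D$, and we stop. In every stage $\rho_j\ge\frac23\sigma G/D$, and $\|V_{\rho_j}\|\le G(1+D/r+7\sqrt n)$ within distance $7r\sqrt n$ of $x(\rho_j)$. Each stage therefore takes $O_m(nL^{m+1})$ iterations. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $c\le1/(1000m)$. Throughout, $\eps$ is small enough in terms of $m$, $b$ and $\varrho$, which also makes $N$ large. Set
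\[
K=\Big\lfloor\frac{\log(1/\eps)}{500\,m\log N}\Big\rfloor,\quad Q=K^m,\quad q=\lceil\sqrt N\rceil,\quad\eta=\tfrac14Q^{-3/2},\quad s=\eps^{3/4}.
\]
Then $K\ge2$, $2m\le Q\le N^{1/8}$ and $N^{-5mK}\ge\eps^{0.01}$. Count the output as one more query. It suffices to defeat algorithms with $T\le c'NQ$ queries, for a small constant $c'=c'(m,b)\le1$.

For $y\in\RR^m$, let $\chi(y)\in\CC^Q$ have entries $\exp(\mathrm i\ip{\nu,y})$, indexed by $\nu\in\{1,\dots,K\}^m$. Let $\mathsf X(y^1,\dots,y^Q)$ be the $Q\times Q$ matrix with rows $\chi(y^j)^\top$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are listed in decreasing order. Call $(w^1,\dots,w^Q)\in(\RR^q)^Q$ a \emph{staircase} if
\[
\|w^j\|\le2\quad\text{and}\quad\dist\big(w^j,\operatorname{span}(w^1,\dots,w^{j-1})\big)\ge\eta/2\qquad\text{for all }j .
\]
The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}[General position]\label{lem:hash}
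There are $C_1,\dots,C_N\in\RR^{m\times q}$, with rows of norm at most one, such that for every staircase at least $N/2$ indices $i$ satisfy
\[
\sigma_{\lceil Q/2\rceil}\big(\mathsf X(C_iw^1,\dots,C_iw^Q)\big)\ge\tfrac12\eps^{0.01}.
\]
\end{lemma}

Write points as $(w,y_1,\dots,y_N)\in\RR^q\times(\RR^m)^N$, and let $x_0=0$.

\subsubsection{The primitives}
On the coordinates $w$, the primitives are exact and the basis is standard. For $1\le i\le N$ and $2\le l\le m$, draw $\omega_{i,l}\in\CC^Q$ with independent standard Gaussian real and imaginary parts. Define the skew-symmetric matrices and rotations
\[
A_i(y)=\sqrt\eps\,\sum_{l=2}^m\re\big(\chi(y)^\top\omega_{i,l}\big)\,(e_1e_l^\top-e_le_1^\top),\qquad O_i(y)=\exp A_i(y).
\]
In factor $i$, the basis at $y$ consists of the columns of $O_i(y)$, and
\[
R_y\big(O_i(y)\xi\big)=y+\int_0^1O_i(y+t\xi)\,\xi\,dt,\qquad\Tr{y'}y=O_i(y')O_i(y)^\top .
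\]
These are an analytic retraction and an analytic isometric transporter. In coordinates the transporter is the identity, so calls to the primitives reveal nothing about $\omega$.

Call $\omega$ \emph{tame} if all its entries have modulus at most $\eps^{-0.005}$. This has probability at least $3/4$. For tame $\omega$, the map $A_i$ is bounded by $\eps^{0.49}$ and is $\eps^{0.49}$-Lipschitz, and the same holds for $O_i-I$. This gives the two error bounds in the theorem.

Next, extend $A_i$ holomorphically as a trigonometric polynomial. For $\|\operatorname{Im}y\|\le2\varrho$, its terms grow by a factor of at most $\exp(2mK\varrho)\le\eps^{-0.01}$, so $\|O_i-I\|\le2\eps^{0.48}$ there. In factor $i$,
\[
W_y(v,u)=O_i(y)\,O_i(R_y(v))^\top\,\big(y+u-R_y(v)\big).
\]
For complex $v,u$ of norm at most $\varrho$, this differs from $u-v$ by $O(\eps^{0.48}\varrho)$. Hence Assumption~\ref{ass} holds.

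Each named point is reached from $x_0$ by a chain of retractions. In factor $i$, concatenate the coordinate vectors $\xi$ of these steps into a polygonal path $\gamma_i$ from $0$ to a \emph{nominal position} $\bar y_i$. This path is determined by the algorithm's actions, and it has length at most $\eps^{-0.01}$. Let $\omega$ be tame. Summing over the steps shows that the true position $y_i$ satisfies
\begin{equation}\label{eq:nominal}
\|y_i-\bar y_i\|\le\eps^{0.48}.
\end{equation}
The same bound holds at every earlier point of the chain. In each step, replace $O_i$ by $I+A_i$, and then replace the true starting point by the nominal one. These replacements cost at most $\eps^{0.98}$ and $\eps^{0.97}$ per unit length. Therefore
\begin{equation}\label{eq:firstorder}
\Big\|y_i-\bar y_i-\int_{\gamma_i}A_i(y)\,dy\Big\|\le2\eps^{0.96}\le s .
\end{equation}

\subsubsection{The objective}
For orthonormal $a_0,\dots,a_Q\in\RR^q$ and $0\le J\le Q+1$, let
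\[
f_J(w,y)=\max\Big\{\max_i\|y_i-C_iw\|_\infty,\ \ s\|w\|,\ \ s\max_{0\le j<J}\big(2+\ip{a_j,w}-j\eta\big)\Big\},
\]
where the last term is absent if $J=0$. The objective is $f=f_{Q+1}$. It is convex and $2$-Lipschitz. Since $f(x_0)=2s$, its initial sublevel set satisfies $\|w\|\le2$ and $\|y_i\|_\infty\le3$. Taking $w=-(Q+1)^{-1/2}\sum_ja_j$ and $y_i=C_iw$ shows that
\begin{equation}\label{eq:min}
\min f\le s\big(2-(Q+1)^{-1/2}\big)<s(2-Q\eta)-\eps .
\end{equation}

The vectors $a_j$ are chosen during the run. Suppose that $J\le Q$ of them have been chosen when $(w,y)$ is queried.
\begin{itemize}
\item If $f_J(w,y)\ge s(2-(J-\frac12)\eta)$, answer using $f_J$.
\item Otherwise call the query an \emph{advance} and set $w^J=w$. By a fixed rule, choose a unit vector $a_J$ orthogonal to $a_0,\dots,a_{J-1}$ and to $w^0,\dots,w^J$, such that $|\ip{a_J,w'}|\le\frac\eta8\|w'\|$ for the $w$-part $w'$ of every earlier query. Answer using $f_{J+1}$.
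\end{itemize}
Such an $a_J$ exists. The admissible subspace has dimension at least $q/2$, and a random unit vector in it violates a given inequality with probability at most $2\exp(-q\eta^2/256)$. There are at most $NQ$ inequalities, while $q\eta^2\ge N^{1/8}/16$. Vectors still missing at the end of the run are chosen in the same way.

The answers are consistent with $f$. At an advance, each later term equals $s(2-j\eta)\le s(2-J\eta)\le f_{J+1}$. At any other query, each later term is at most $s(2+\frac\eta8\|w\|-J\eta)$. If $\|w\|\le4$, this is at most $s(2-(J-\frac12)\eta)\le f_J$. If $\|w\|>4$, it is at most $s\|w\|\le f_J$. So the function used to answer is a minorant of $f$ that touches it at the query, and its subgradients there are subgradients of $f$.

Say that the algorithm \emph{escapes} if it makes $Q+1$ advances; we then end the run. Until that happens, every queried value is at least $s(2-Q\eta)$. By \eqref{eq:min}, an algorithm that does not escape fails.

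Suppose it escapes. For $1\le j\le Q$, the advance condition gives $\|w^j\|\le2$ and $\ip{a_{j-1},w^j}<-\eta/2$. Since $a_{j-1}$ is orthogonal to $w^0,\dots,w^{j-1}$, the sequence $(w^1,\dots,w^Q)$ is a staircase. The advance condition also shows that the true positions at these queries satisfy
\begin{equation}\label{eq:wall}
\|y_i^j-C_iw^j\|_\infty\le2s\qquad(1\le i\le N,\ 1\le j\le Q).
\end{equation}

\subsubsection{Counting transcripts}
The oracle selects an active term by a fixed rule. If the term depends only on $w$, the oracle answers exactly. That answer is determined by the label of the term and the history. Otherwise the term is $\pm(y_i-C_iw)_l$. Its gradient is then determined by the label and the $m$ numbers $O_i(y_i)^\top e_l$. The oracle rounds these numbers and the value, which is at most $2\eps^{-0.01}$, to multiples of $\eps^b/m$.

The \emph{transcript} records, for each query, the label, the rounded numbers, and whether the query was an advance. There are at most $\eps^{-(m+2)(b+1)T}$ transcripts. A transcript determines all actions of the algorithm. It therefore also determines the vectors $a_j$ and $w^j$, and all nominal paths.

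Fix an escaping transcript that is produced by some tame $\omega$. We claim that
\begin{equation}\label{eq:prob}
\mathbb P(\omega\text{ is tame and produces this transcript})\le\eps^{NQ/(40m)} .
\end{equation}
Let $i$ be one of the indices that Lemma~\ref{lem:hash} provides for its staircase. Let $\gamma_i^j$ and $\bar y_i^j$ be the nominal path and position at the advance $w^j$. By \eqref{eq:nominal} and \eqref{eq:wall}, $\|\bar y_i^j-C_iw^j\|_\infty\le2\eps^{0.48}$. The entries of $\chi$ are $mK$-Lipschitz for $\|\cdot\|_\infty$, so $\mathsf X=\mathsf X(\bar y_i^1,\dots,\bar y_i^Q)$ satisfies
\[
\sigma_{\lceil Q/2\rceil}(\mathsf X)\ge\tfrac14\eps^{0.01}.
\]

For $1\le l\le m$, let $\mathsf I_l$ be the matrix with rows $\int_{\gamma_i^j}\chi(y)^\top\ip{e_l,dy}$, and let $\mathsf D_l=\operatorname{diag}(\nu_l)_\nu$. The fundamental theorem of calculus along the paths gives
\[
\mathsf X=\mathbf 1\,\chi(0)^\top+\mathrm i\sum_{l=1}^m\mathsf I_l\mathsf D_l .
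\]
Put $h=\lfloor Q/(2m)\rfloor$, so that $h\ge Q/(4m)$ and $m(h-1)+2\le\lceil Q/2\rceil$. Weyl's inequality yields $\sigma_{\lceil Q/2\rceil}(\mathsf X)\le K\sum_l\sigma_h(\mathsf I_l)$. Thus, whatever paths the algorithm chose, there is an index $l$ with
\[
\sigma_h(\mathsf I_l)\ge\eps^{0.01}/(4mK).
\]

As $j$ ranges over $1,\dots,Q$, the first and second coordinates of $\int_{\gamma_i^j}A_i\,dy$ form the vectors
\[
\sqrt\eps\,\sum_{l'=2}^m\re(\mathsf I_{l'}\omega_{i,l'})\qquad\text{and}\qquad-\sqrt\eps\,\re(\mathsf I_1\omega_{i,2}).
\]
By \eqref{eq:firstorder} and \eqref{eq:wall}, a tame $\omega$ produces the transcript only if both vectors are within $3s$, entry by entry, of vectors determined by the transcript. Call this event $\mathcal E_i$. It involves only the Gaussians of factor $i$.

If $l=1$, consider the second vector. If $l\ge2$, consider the first and condition on $\omega_{i,l'}$ for $l'\ne l$. In both cases, $\mathcal E_i$ forces a Gaussian vector with covariance $\re(\mathsf I_l\mathsf I_l^*)$ into a given ball of radius $3\sqrt Q\,\eps^{1/4}$. The conjugate of a positive semidefinite matrix is positive semidefinite, so $\re(\mathsf I_l\mathsf I_l^*)\succeq\frac12\mathsf I_l\mathsf I_l^*$. The Gaussian vector therefore has $h$ independent principal components with standard deviation at least $\eps^{0.01}/(6mK)$. Hence
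\[
\mathbb P(\mathcal E_i)\le\big(15\,mK\sqrt Q\,\eps^{0.24}\big)^h\le\eps^{h/5}.
\]
These events are independent and there are at least $N/2$ of them, which proves \eqref{eq:prob}.

Finally, let $c'=1/(80m(m+2)(b+1))$. Summing \eqref{eq:prob} over transcripts shows that $\omega$ is tame and the algorithm escapes with probability at most $\eps^{NQ/(80m)}<3/4$. So there is a tame $\omega$ for which the algorithm does not escape. This $\omega$ and the resulting $f$ form the required instance. \qed

\section{Examples}
We check the hypotheses for the two kinds of manifold used in \cite{DGM}. The constants in our method are not tuned, and we report no numerical experiments.

\subsection{Fields of Positive Definite Matrices}
Give the positive definite $p\times p$ matrices the affine-invariant metric. Take $R_X(v)=X+v$, and let the transporter be the identity on symmetric matrices. Both commute with congruences, so it is enough to check Assumption~\ref{ass} at $X=I$. There
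\[
W_I(v,u)=\log(I+B)\,(I+A),\qquad A=(I+v)^{-1}-I,\quad B=(I+v)^{-1}\exp(u)-I .
\]
Let $u,v$ be complex symmetric matrices of Frobenius norm at most $0.1$. The power series give $\|A\|\le0.112$, $\|B\|\le0.23$ and $\|B-(u-v)\|\le0.03$. They also give $\|\log(I+B)-B\|\le0.032$ and $\|\log(I+B)A\|\le0.03$. Hence $\|W_I(v,u)-(u-v)\|\le0.1$. For real $v$, the singular values of the transporter lie in $[0.9,1.1]$.

So Assumption~\ref{ass} holds everywhere with $\varrho=0.1$. For fixed $p$, Theorem~\ref{thm:upper} gives a polynomial-time method for $g$-convex problems on fields of $p\times p$ positive definite matrices, in which every move is a matrix addition.

\subsection{Total Variation Denoising}
Let $\cM$ be a product of $N$ hyperbolic planes. In the hyperboloid model, retract by normalizing $x+v$ and transport by projection. These maps are analytic and commute with isometries, so Assumption~\ref{ass} holds with an absolute constant $\varrho$. Given data $\hat x_i$ in a ball $\mathcal B$ of fixed radius and a fixed weight $\beta>0$, let
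\[
F(x)=\frac12\sum_{i=1}^Nd(x_i,\hat x_i)^2+\beta\sum_{i=1}^{N-1}d(x_i,x_{i+1}).
\]
Projection onto $\mathcal B$ does not increase any term, so the minimizer lies in $\mathcal B^N$. It therefore also minimizes $f(x)=F(x)+F(\hat x)\sum_i\dist(x_i,\mathcal B)$. If $F(\hat x)>0$, every point with $f(x)\le f(\hat x)$ has all its components within distance one of $\mathcal B$. Thus $D=O(1)$ and $G=\mathrm{poly}(N)$, and Theorem~\ref{thm:upper} finds an $\eps$-minimizer of $F$ in $O(N\log^4(N/\eps))$ iterations.

\appendix
\section{Proof of Lemma~\ref{lem:hash}}\label{app}
\textbf{Small values of polynomials.} Let $p(\zeta)=a\prod_j(\zeta-\zeta_j)$ have degree at most $K$, and let $|p|_{\max}$ be the largest modulus of its coefficients. Then
\[
|p|_{\max}\le2^K|a|\prod_j\max\{1,|\zeta_j|\}.
\]
If $|\zeta|=1$ and $|\zeta-\zeta_j|\ge1/N$, then $|\zeta-\zeta_j|\ge\max\{1,|\zeta_j|\}/(2N)$. Hence $|p(\zeta)|\ge(4N)^{-K}|p|_{\max}$ on the unit circle, outside at most $K$ arcs of length at most $\pi/N$.

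Let $Y\in\RR^m$ have independent Gaussian coordinates with arbitrary means and standard deviations at least $N^{-1/2}$. Modulo $2\pi$, each coordinate has density at most $\sqrt N$. A unit vector $\phi\in\CC^Q$ has an entry of modulus at least $Q^{-1/2}$. Substitute $Y_1,\dots,Y_m$ into $\chi(\cdot)^\top\phi$ one at a time. At each substitution, apply the univariate bound to the polynomial in that variable which contains the currently largest coefficient. This gives
\begin{equation}\label{eq:small}
\mathbb P\big(|\chi(Y)^\top\phi|<\gamma\big)\le\pi mKN^{-1/2},\qquad\gamma:=Q^{-1/2}(4N)^{-mK}.
\end{equation}

\noindent\textbf{One staircase.} Draw the entries of all $C_i$ independently from $\mathcal N(0,1/(4q))$. Fix a staircase and an index $i$. Given $C_iw^1,\dots,C_iw^{j-1}$, the coordinates of $C_iw^j$ are independent Gaussians with standard deviation at least $\eta/(4\sqrt q)\ge N^{-1/2}$.

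Apply \eqref{eq:small} with a unit vector $\phi$ annihilated by the first $j-1$ rows of $\mathsf X=\mathsf X(C_iw^1,\dots,C_iw^Q)$. With probability at least $1-\pi mKQN^{-1/2}\ge3/4$, every row is at distance at least $\gamma$ from the span of the preceding rows. In that case $|\det\mathsf X|\ge\gamma^Q$.

Write $\sigma=\sigma_{\lceil Q/2\rceil}(\mathsf X)$. Since $\sigma_1(\mathsf X)\le Q$, either $\sigma\ge1$ or $\gamma^Q\le Q^{Q/2}\sigma^{Q/2}$. In both cases
\[
\sigma\ge\gamma^2/Q\ge N^{-5mK}\ge\eps^{0.01}.
\]
By Hoeffding's inequality, this holds for at least $N/2$ indices $i$, except with probability at most $\exp(-N/8)$.

\medskip\noindent\textbf{All staircases.} Choose a maximal $\eps$-separated set of staircases for the metric $\max_j\|w^j-\tilde w^j\|$. It has at most $(5/\eps)^{qQ}$ elements, and $qQ\log(5/\eps)=O(N^{3/4})$. Each row of each $C_i$ has norm greater than one with probability at most $\exp(-q/2)$. By a union bound, there are matrices $C_i$ with rows of norm at most one for which the conclusion above holds on the whole separated set.

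Every staircase is within $\eps$ of an element of this set. Passing from one to the other changes $\mathsf X$ by at most $mKQ\eps\le\frac12\eps^{0.01}$ in operator norm. This proves the lemma. \qed

\end{document}
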